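\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Fixation probabilities for the Moran process in evolutionary games with many strategies: separable games and their exact solution in the weak-selection limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two strategies, the fixation probabilities of the frequency dependent Moran process are given by an exact formula. We ask which games with $d\geq 3$ strategies can be solved by separation of variables, in the limit in which the population size $N$ tends to infinity and the intensity of selection is $\sigma/N$. We give a complete answer for games with any number of players in which no two strategies are mutually neutral. Either the limit generator has no nontrivial symmetry of order at most two, even locally, or the game belongs to an explicit family and the generator separates completely. The two-player members of the family have the pay-offs of Hotelling's price competition. In the whole family, the limit fixation probability of a strategy is a product of $d-1$ two-strategy fixation probabilities. For the two-player members, the pairwise evolutionary scenarios then decide whether its graph lies above or below the neutral one. For generic members and initial conditions we obtain asymptotic formulae as $\sigma\to\infty$, and a rule that identifies the winning strategy.
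\end{abstract}

\section{Introduction}\label{secintro}

The Moran process \cite{moran} describes a population of fixed size $N$ in which, at each time step, the offspring of one individual replaces a randomly chosen individual. Without mutations a single type eventually takes over, and the basic problem is to find the probability that it is a given type. In Evolutionary Game Theory the types are strategies, and their fitnesses depend on the composition of the population \cite{nowaknature}, \cite{taylor}.

For two strategies there is an exact formula, and a detailed theory rests on it. Taylor et al. \cite{taylor} classified the evolutionary scenarios. Large populations were studied in \cite{AntalScheuring} and \cite{ChalubSouza}. Souza, Ferreira and Neves \cite{SFN}, whose paper is our starting point, showed that the scenario determines the shape of the graph of the fixation probability. They also proved asymptotic formulae governed by the maxima of a fitness potential, and pointed out that no exact formula is available for more than two types.

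For three strategies, Ferreira and Neves \cite{FN} obtained bounds by coupling with two-strategy processes. In the diffusion approximation, Overall and Waxman \cite{OW} expanded the fixation probabilities to second order in the strength of frequency independent selection. Braga, Wardil and Martinez-Garcia \cite{BWM} found the first order term for polynomial frequency dependence. Exact multi-allele fixation probabilities are the subject of the recent preprint \cite{YFM}. We have not compared its formulae with ours, and we claim no priority for the frequency independent case. Our concern is with frequency dependent fitnesses.

We work in the limit $N\to\infty$ with intensity of selection $w=\sigma/N$, where $\sigma>0$ is arbitrary, so that no expansion in $\sigma$ is made. We ask for which games the backward equation of this limit can be solved by separation of variables, and what the solution looks like.

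The answer is a family which we call games of \textit{Hotelling type}. Its two-player members have pay-off matrices
\begin{equation}\label{hotelling}
A_{ij}\,=\,\alpha s_i+\beta s_i(s_j-s_i)+c_j\;,
\end{equation}
where $s_1,\dots,s_d$ are distinct real numbers. With $\alpha=1/2$, $\beta>0$ and $c_j=0$, this is the profit in Hotelling's model \cite{hotelling} of a seller who charges $s_i$ against a rival who charges $s_j$, as long as both keep some customers. The family has members with any number of players, and for $d=2$ it contains every game. Theorem \ref{theoexact} shows that in the whole family the limit fixation probability of strategy $k$ is
\[
\Pi_k(x)\,=\,\prod_{j\neq k}\Pi_{kj}(t_{kj})\;.
\]
Here $\Pi_{kj}$ is the fixation probability of $k$ against $j$ alone, and the $t_{kj}$ are explicit numbers in $[0,1]$ whose product is the initial frequency $x_k$.

Our main result, Theorem \ref{theoclass}, is that nothing else separates. Consider any game with $d\geq3$ strategies and any number of players, in which no two strategies are mutually neutral. If it is not of Hotelling type, then its generator commutes with no differential operator of order at most two other than the trivial ones, on any connected open set. In particular it cannot be separated in any system of coordinates.

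The product formula carries both parts of \cite{SFN} over to this family, in the weak-selection limit. For the matrices (\ref{hotelling}), Theorem \ref{theoshape} reads from the pairwise scenarios whether $\Pi_k$ lies everywhere above, or everywhere below, its neutral value. For generic games of Hotelling type and generic initial conditions, Theorem \ref{theoasymp} gives the asymptotics of every $\Pi_k$ when $\sigma\to\infty$ after $N\to\infty$, and identifies the winner.

Several of our tools are classical. The substitution $x_i=y_i^2$, which relates genetic drift to a sphere, is studied in \cite{AS}. Our coordinates are the elliptic coordinates of Jacobi and Neumann on that sphere \cite{moser}, and the commuting operators are versions of those of Uhlenbeck and Gaudin. Separable coordinates on spheres were classified in \cite{KM}, see also \cite{SV}, and polynomial potentials separable in elliptic coordinates appear in \cite{woj}. The correspondence between probability vectors and interlacing sequences is that of Markov and Krein \cite{kerov}. What we add is the determination of the games compatible with this structure, without assuming that they have a potential, and the solution of their fixation problem.

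Section \ref{secbackground} defines the process and its limit generator. The exact formula is proved in Section \ref{secexact}, and is applied to graph shapes in Section \ref{secshapes} and to asymptotics in Section \ref{secasymp}. The classification is stated in Section \ref{secclass}, and Section \ref{secconc} discusses what remains open. The longer part of the proof of the classification is in Appendix \ref{appproofs}.

\section{Background on the Moran process and notation}\label{secbackground}

Let $\Sigma=\{x\in\mathbb{R}^d;\ x_i\geq0,\ \sum_i x_i=1\}$, with interior $\Sigma^\circ$ and vertices $e_1,\dots,e_d$. A \textit{game} is a list of polynomials $p_1,\dots,p_d$, where $p_i(x)$ is the pay-off of strategy $i$ in a population with frequencies $x$. Polynomials of degree $r$ are the expected pay-offs of symmetric games with $r+1$ players \cite{GT}. A \textit{matrix game} has $p_i(x)=\sum_j A_{ij}x_j$. Only the differences $p_i-p_j$ on $\Sigma$ will matter in the limit. A pair of strategies $\{i,j\}$ is \textit{neutral} if $p_i=p_j$ on the whole edge joining $e_i$ and $e_j$.

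In a population of size $N$ the state lies in $\Sigma_N=\Sigma\cap N^{-1}\mathbb{Z}^d$. Individuals do not interact with themselves, so the pay-off of a strategy which is present is $p_i^N(x)=p_i(x)+O(1/N)$, uniformly in $x$. Its fitness is $f_i=1-w+wp_i^N(x)$. At each step a parent is drawn with probability proportional to fitness, and its offspring replaces a uniformly drawn individual. For $i\neq j$, the state thus moves from $x$ to $x+(e_i-e_j)/N$ with probability $x_ix_jf_i/\overline f$, where $\overline f=\sum_l x_lf_l$. We write $\pi_k^N(x)$ for the probability of absorption at $e_k$.

In contrast with \cite{SFN}, where $w$ is fixed, we assume throughout the following.
\begin{hypothesis}\label{hyp}
The intensity of selection is $w=\sigma/N$, where $\sigma>0$ does not depend on $N$.
\end{hypothesis}

Let $D_{ij}=\partial/\partial x_i-\partial/\partial x_j$, a derivative tangent to $\Sigma$. The \textit{generator} of the game is
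\begin{equation}\label{defG}
G\,=\,\sum_{i<j}x_ix_j\left[D_{ij}^2+\sigma(p_i-p_j)D_{ij}\right]\;.
\end{equation}
Its first order part is $\sigma$ times the vector field of the replicator dynamics. Its relation to fixation is the usual one, and we include the short proof.

\begin{proposition}\label{propapprox}
For any game, if $h\in C^3(\Sigma)$ and $Gh=0$, then
\[
\sum_k\pi_k^N(x)\,h(e_k)\,=\,h(x)+O(1/N)\;,
\]
uniformly in $x\in\Sigma_N$. In particular, if $h$ has the same value at all vertices, then it is constant.
\end{proposition}

\textbf{Proof}
By Taylor's formula, the expected change in one step of any $v\in C^3(\Sigma)$ is
\[
\frac{1}{N^2\overline f}\Big[Gv(x)+O(1/N)\sum_{i<j}x_ix_j\Big]\;.
\]
Take $v=\sum_l e^{Mx_l}$, with $M$ so large that $Gv\geq2\sum_{i<j}x_ix_j$. There is then a constant $C$ such that, for large $N$, both $h+Cv/N$ and $-h+Cv/N$ are bounded submartingales along the process. Optional stopping at the fixation time gives the estimate. The last statement follows by letting $N\to\infty$.
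$\blacksquare$

\section{Games of Hotelling type and their exact solution}\label{secexact}

Give the strategies distinct real \textit{labels} $s_1,\dots,s_d$, and let $u$ be a real polynomial. For $x\in\Sigma$, let $q_x$ be the polynomial with $q_x(0)=0$ such that
\begin{equation}\label{defq}
\sum_j x_j\,\frac{q_x(z)-q_x(s_j)}{z-s_j}\,=\,u(z)\;.
\end{equation}
The left-hand side sends $z^{n+1}$ to a monic polynomial of degree $n$ whose other coefficients are linear in $x$. So $q_x$ exists and is unique, and its coefficients are polynomials in $x$ of degree at most $\deg u$.

We say that a game is of \textit{Hotelling type} if, for some labels and some $u$,
\begin{equation}\label{deftype}
p_i(x)-p_j(x)\,=\,q_x(s_i)-q_x(s_j)\qquad\mbox{for all } i,j \mbox{ and } x\in\Sigma\;.
\end{equation}
In words, the mean slope of the pay-off between a label $z$ and the members of the population does not depend on the population.

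On the edge $\{i,j\}$, putting $z=x_js_i+x_is_j$ in (\ref{defq}) gives
\begin{equation}\label{edge}
p_j-p_i\,=\,(s_j-s_i)\,u(x_js_i+x_is_j)\;.
\end{equation}
Hence every two-strategy game is of Hotelling type, and no pair is neutral unless $u=0$. For a matrix game, (\ref{edge}) forces $u(z)=\alpha-\beta z$, and then $q_x(z)=\alpha z+\beta z(\sum_jx_js_j-z)$. So the matrix games of Hotelling type are exactly those in (\ref{hotelling}). As a three-player example, $u(z)=z^2$ gives the pay-off $s^3-s^2(t+t')/2-s(t-t')^2/2$ to label $s$ against labels $t$ and $t'$.

Number the strategies so that $s_1<\dots<s_d$, and define
\[
P(z)=\prod_j(z-s_j)\;,\qquad F_x(z)\,=\,\sum_j\frac{x_j}{z-s_j}\,=\,\frac{Q_x(z)}{P(z)}\;.
\]
The polynomial $Q_x$ is monic of degree $d-1$. For $x\in\Sigma^\circ$, the function $F_x$ decreases from $+\infty$ to $-\infty$ between consecutive labels. So the roots of $Q_x$ satisfy
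\[
s_1<\lambda_1<s_2<\dots<\lambda_{d-1}<s_d\;,
\]
and the weak inequalities hold on all of $\Sigma$. Taking residues,
\begin{equation}\label{xlambda}
x_k\,=\,\frac{\prod_a(s_k-\lambda_a)}{\prod_{j\neq k}(s_k-s_j)}\;.
\end{equation}
Conversely, (\ref{xlambda}) sends any strictly interlacing sequence to a point of $\Sigma^\circ$. The $\lambda_a$ are therefore coordinates on $\Sigma^\circ$. We write $\partial_a=\partial/\partial\lambda_a$ and
\[
r_a(j)=\frac{1}{\lambda_a-s_j}\;,\qquad g_a\,=\,\Big(\sum_jx_jr_a(j)^2\Big)^{-1}=\,-\frac{P(\lambda_a)}{Q_x'(\lambda_a)}\;.
\]
For $a\neq c$ we have $r_ar_c=(r_a-r_c)/(\lambda_c-\lambda_a)$. This and implicit differentiation of $F_x(\lambda_a)=0$ give
\begin{equation}\label{orth}
\sum_jx_jr_a(j)=0\;,\quad \sum_jx_jr_a(j)r_c(j)=\frac{\delta_{ac}}{g_a}\;,\quad \dd\lambda_a=g_a\sum_jr_a(j)\,\dd x_j\;.
\end{equation}

\begin{lemma}\label{lemmacoord}
For a game of Hotelling type, in $\Sigma^\circ$,
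\begin{equation}\label{Glambda}
G\,=\,\sum_{a=1}^{d-1}g_a\left[\partial_a^2-\sigma u(\lambda_a)\,\partial_a\right]\;.
\end{equation}
\end{lemma}

\textbf{Proof}
For vectors $h$ and $h'$, the sum $\sum_{i<j}x_ix_j(h_i-h_j)(h'_i-h'_j)$ is their covariance under $x$. By (\ref{orth}), the operators $\sum_{i<j}x_ix_jD_{ij}^2$ and $\sum_ag_a\partial_a^2$ thus have the same second order part. Both annihilate the constants and every $x_k$, because (\ref{xlambda}) is affine in each $\lambda_a$. So they are equal.

By the same covariance formula, the first order part of (\ref{defG}) applied to $\lambda_a$ is $\sigma g_a\sum_jx_jq_x(s_j)r_a(j)$. Equation (\ref{defq}) at $z=\lambda_a$ shows that this equals $-\sigma g_au(\lambda_a)$.
$\blacksquare$

Let $U$ be a primitive of $u$. It plays the role of the fitness potential in \cite{ChalubSouza} and \cite{SFN}. Define
\begin{equation}\label{defphi}
\varphi(z)=\int_0^ze^{\sigma U(t)}\,\dd t\;,\qquad
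\Pi_{kj}(t)=\frac{\varphi(s_k+t(s_j-s_k))-\varphi(s_k)}{\varphi(s_j)-\varphi(s_k)}\;.
\end{equation}
By (\ref{edge}), $\Pi_{kj}(t)$ is Kimura's formula \cite{kimura} for the fixation of $k$, starting at frequency $t$, against $j$ alone. Finally, let
\[
\lambda_{kj}=\begin{cases}\lambda_j,&j<k\\ \lambda_{j-1},&j>k\end{cases}\;,\qquad
t_{kj}\,=\,\frac{\lambda_{kj}-s_k}{s_j-s_k}\;.
\]
In $\Sigma^\circ$ we have $0<t_{kj}<1$, and (\ref{xlambda}) reads
\begin{equation}\label{xprod}
x_k\,=\,\prod_{j\neq k}t_{kj}\;.
\end{equation}

\begin{theorem}\label{theoexact}
For a game of Hotelling type under Hypothesis \ref{hyp}, $\pi_k^N(x)=\Pi_k(x)+O(1/N)$ uniformly in $x\in\Sigma_N$, where
\begin{equation}\label{exact}
\Pi_k(x)\,=\,\frac{\prod_{a=1}^{d-1}\left(\varphi(s_k)-\varphi(\lambda_a)\right)}{\prod_{j\neq k}\left(\varphi(s_k)-\varphi(s_j)\right)}\,=\,\prod_{j\neq k}\Pi_{kj}(t_{kj})\;.
\end{equation}
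\end{theorem}

\textbf{Proof}
The two expressions agree by (\ref{defphi}). The individual roots need not be smooth on the boundary of $\Sigma$, where two of them may collide. However, the numerator equals $\det(\varphi(s_k)I-\varphi(C_x))$, where $C_x$ is the companion matrix of $Q_x$. As $\varphi$ is entire and $C_x$ is affine in $x$, the function $\Pi_k$ is analytic on the closed simplex.

Since $\varphi''=\sigma u\varphi'$, each term of (\ref{Glambda}) annihilates $\Pi_k$. So $G\Pi_k=0$ in $\Sigma^\circ$, and by continuity in $\Sigma$. At $e_l$ the roots are the labels $s_j$ with $j\neq l$, so that $\Pi_k(e_l)=\delta_{kl}$. Now apply Proposition \ref{propapprox}.
$\blacksquare$

For example, the labels $-1,0,1$ with $\alpha=0$, $\beta=1$ and $c_j=3$ give
\[
A=\left(\begin{array}{ccc}3&2&1\\3&3&3\\1&2&3\end{array}\right)\;,\qquad
\Pi_2(x)=\frac{\mathrm{erf}(|\lambda_1|\sqrt{\sigma/2})\;\mathrm{erf}(\lambda_2\sqrt{\sigma/2})}{\mathrm{erf}(\sqrt{\sigma/2})^2}\;,
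\]
where $\lambda_1$ and $\lambda_2$ are the roots of $z^2+(x_3-x_1)z-x_2$.

\section{Graph shapes}\label{secshapes}

We begin with two properties which hold for any number of players.

\begin{proposition}\label{propshape}
Consider a game of Hotelling type and a point $x\in\Sigma^\circ$.
\begin{itemize}
\item[(i)] $\Pi_k$ increases strictly along the segment from $x$ to $e_k$.
\item[(ii)] Each of the $d-1$ coordinate curves through $x$ is a straight segment. Along the $a$-th one, every $\Pi_k$ is strictly monotonic, and its inflection points are the points at which $u(\lambda_a)$ changes sign. For a matrix game there is at most one.
\end{itemize}
\end{proposition}

\textbf{Proof}
Let $x'=(1-t)x+te_k$ with $0<t<1$. Then $F_{x'}(\lambda_a(x))=t/(\lambda_a(x)-s_k)$. As $F_{x'}$ decreases between labels, each root moves away from $s_k$. So every $t_{kj}$ increases, which proves (i). For (ii), when only $\lambda_a$ varies, $x$ is an affine function of $\lambda_a$, and $\Pi_k$ is a nonconstant affine function of $\varphi(\lambda_a)$.
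$\blacksquare$

Let $\rho_{kj}=\Pi_{kj}'(0)$. In the weak-selection limit this is the fixation probability of a single $k$ among $j$ individuals, divided by its neutral value $1/N$. The signs of $\rho_{kj}-1$ and $\rho_{jk}-1$ are thus the replacement part of the evolutionary scenario of the pair, denoted by double arrows in \cite{taylor} and \cite{SFN}. For two strategies, \cite{SFN} shows that they decide the position of the whole graph relative to the neutral line. The same is true here on the whole simplex.

\begin{theorem}\label{theoshape}
For the matrix (\ref{hotelling}) with $(\alpha,\beta)\neq(0,0)$:
\begin{itemize}
\item[(i)] $\Pi_k(x)>x_k$ for all $x\in\Sigma^\circ$ if and only if $\rho_{kj}\geq1\geq\rho_{jk}$ for all $j\neq k$;
\item[(ii)] $\Pi_k(x)<x_k$ for all $x\in\Sigma^\circ$ if and only if $\rho_{kj}\leq1\leq\rho_{jk}$ for all $j\neq k$.
\end{itemize}
In all other cases the graph of $\Pi_k$ meets the neutral graph over $\Sigma^\circ$.
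\end{theorem}

\textbf{Proof}
Let $h(t)=\Pi_{kj}(t)-t$. Then $h(0)=h(1)=0$, $h'(0)=\rho_{kj}-1$ and $h'(1)=\rho_{jk}-1$. Since $\log\Pi_{kj}'$ is a nonconstant polynomial of degree at most two, $h'$ has at most two zeros, counted with multiplicity.

Suppose $h'(0)\geq0\geq h'(1)$. If $h$ vanished in $(0,1)$, then $h'$ would have two simple zeros there, and so the same strict sign at $0$ and at $1$. If $h<0$ in $(0,1)$, then $h'$ would vanish at $0$, at $1$ and in between. Both are impossible, so $h>0$ in $(0,1)$. If this holds for all $j$, comparison of (\ref{exact}) with (\ref{xprod}) gives $\Pi_k>x_k$.

Conversely, if $\Pi_k>x_k$ in $\Sigma^\circ$, then $h\geq0$ by continuity up to the edge $\{k,j\}$, and so $h'(0)\geq0\geq h'(1)$. This proves (i). The proof of (ii) is the same with signs reversed, and the last statement follows because $\Sigma^\circ$ is connected.
$\blacksquare$

\section{Large population asymptotics}\label{secasymp}

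We now consider populations which are large compared with $1/w$. Precisely, we let $\sigma=Nw$ tend to infinity in (\ref{exact}), that is, after the limit $N\to\infty$. We write $f\sim g$ if $f/g\to1$ as $\sigma\to\infty$.

Fix a game of Hotelling type and $x\in\Sigma^\circ$. Let $z_{kj}$ be a maximum point of $U$ on the closed interval between $s_k$ and $s_j$, and let $z'_{kj}$ be one on the closed interval between $s_k$ and $\lambda_{kj}$. We say that the game and $x$ are \textit{generic} if the zeros of $u$ in $[s_1,s_d]$ are simple and different from the $s_j$ and $\lambda_a$, and $U$ takes distinct values at all these zeros, labels and roots. In this case put
\[
\Lambda(z)\,=\,\begin{cases}
\displaystyle \frac{e^{\sigma U(z)}}{\sigma|u(z)|},&\mbox{if } u(z)\neq0\\[3mm]
\displaystyle \left(\frac{2\pi}{\sigma|u'(z)|}\right)^{1/2}e^{\sigma U(z)},&\mbox{if } u(z)=0
\end{cases}\;.
\]

\begin{theorem}\label{theoasymp}
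For a game of Hotelling type and $x\in\Sigma^\circ$,
\begin{equation}\label{rate}
\lim_{\sigma\to\infty}\frac1\sigma\log\Pi_k(x)\,=\,-\sum_{j\neq k}\left[U(z_{kj})-U(z'_{kj})\right]\;.
\end{equation}
If the game and $x$ are generic, then
\begin{equation}\label{sharp}
\Pi_k(x)\,\sim\,\prod_{j\neq k}\frac{\Lambda(z'_{kj})}{\Lambda(z_{kj})}\;,
\end{equation}
and $\Pi_k(x)\to1$ for the strategy $k$ selected by the following rule.

Start with the list of all strategies. While the list $l,l+1,\dots,m$ has more than one element, let $z$ be the maximum point of $U$ on $[s_l,s_m]$. If $z\in[s_a,\lambda_a)$ with $l\leq a<m$, keep $l,\dots,a$. If $z\in(\lambda_a,s_{a+1}]$ with $l\leq a<m$, keep $a+1,\dots,m$. The $\lambda_a$ are always those of the initial point $x$.
\end{theorem}

\textbf{Proof}
Each factor of (\ref{exact}) is the quotient of the integrals of $e^{\sigma U}$ over the two intervals which define $z'_{kj}$ and $z_{kj}$. This gives (\ref{rate}). In the generic case each maximum point is unique, and is either an endpoint with $u\neq0$ or an interior nondegenerate maximum. Laplace's method then gives (\ref{sharp}).

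The rule is unambiguous, because by genericity $z$ is neither a root nor a label interior to $[s_l,s_m]$. Let $k$ be the selected strategy and $j>k$. At the step in which $j$ is discarded we have $l\leq k\leq a<j\leq m$ and $z\in[s_a,\lambda_a)$. So $z$ lies in $[s_k,\lambda_{kj})$ and maximizes $U$ on $[s_k,s_j]$. Hence $z_{kj}=z'_{kj}$. The case $j<k$ is symmetric, and so all factors in (\ref{sharp}) equal 1.
$\blacksquare$

For matrix games we find five cases, which correspond to the five scenarios that survive for large populations in \cite{SFN}.

\begin{corollary}\label{cormatrix}
Consider the matrix (\ref{hotelling}) and $x\in\Sigma^\circ$, and put $z^\ast=\alpha/\beta$ if $\beta\neq0$. As $\sigma\to\infty$:
\begin{itemize}
\item[(i)] (Dominance.) If $u>0$ on $[s_1,s_d]$, then $\Pi_d\to1$. If $u<0$ there, then $\Pi_1\to1$.
\item[(ii)] (Coordination.) If $\beta>0$ and $s_k<z^\ast<s_{k+1}$, then $\Pi_k\to1$ if $F_x(z^\ast)>0$, and $\Pi_{k+1}\to1$ if $F_x(z^\ast)<0$. The two regions are separated by a hyperplane.
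\item[(iii)] (Coexistence.) If $\beta<0$ and $s_1<z^\ast<s_d$, then $\Pi_1\to1$ if $U(s_1)>U(s_d)$, and $\Pi_d\to1$ if $U(s_1)<U(s_d)$.
\end{itemize}
\end{corollary}

\textbf{Proof}
The factor $\Pi_{kj}(t_{kj})$ tends to 1 whenever $z_{kj}$ is unique and is closer to $s_k$ than $\lambda_{kj}$ is. In (i) and (iii), monotonicity or convexity of $U$ gives $z_{kj}=s_k$ for the stated winner $k$ and all $j$. In (ii), concavity gives $z_{kj}=s_k$ for $j<k$ and $z_{kj}=z^\ast$ for $j>k$, while $F_x(z^\ast)>0$ means $z^\ast<\lambda_k$. The other sign is symmetric.
$\blacksquare$

The sign of $U(s_1)-U(s_d)$ in (iii) is the counterpart of the sign of $L(1)$ in the coexistence theorem of \cite{SFN}.

\section{Classification of the separable games}\label{secclass}

We use the classical notion of separation of variables, due to St\"ackel, and allow a common factor. Suppose that on a connected open subset of $\Sigma^\circ$ we have coordinates $z_1,\dots,z_{d-1}$, an invertible matrix $(\psi_{an}(z_a))$, and second order ordinary differential operators $E_a$ in $z_a$ with nonvanishing leading coefficients. Define operators $H_1,\dots,H_{d-1}$ by
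\begin{equation}\label{stackel}
\sum_n\psi_{an}(z_a)\,H_n\,=\,E_a\;,\qquad a=1,\dots,d-1\;.
\end{equation}
The game is \textit{separable} if these data can be chosen so that one of the $H_n$ equals $\Psi^{-1}G\Psi$, for some positive function $\Psi$. In that case $G$ has eigenfunctions $\Psi\prod_ah_a(z_a)$, where the $h_a$ solve ordinary differential equations with $d-1$ separation constants. All functions and coefficients are understood to be real and smooth.

A much weaker requirement is the existence of one symmetry. By a \textit{symmetry} we mean a differential operator of order at most two, defined on some nonempty connected open subset of $\Sigma^\circ$, which commutes with $G$. It is \textit{trivial} if it equals $c_1G+c_0$ for constants $c_0$ and $c_1$.

\begin{theorem}\label{theoclass}
Let $d\geq3$ and $\sigma>0$. For a game with polynomial pay-offs and no neutral pair, the following are equivalent:
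\begin{itemize}
\item[(a)] the game is of Hotelling type;
\item[(b)] the game is separable;
\item[(c)] $G$ has a nontrivial symmetry.
\end{itemize}
In particular, a matrix game with no neutral pair is separable if and only if its matrix has the form (\ref{hotelling}).
\end{theorem}

\textbf{Proof}
Assume (a). Take $z_a=\lambda_a$, $\psi_{an}=\lambda_a^{n-1}$ and $E_a=-P(\lambda_a)[\partial_a^2-\sigma u(\lambda_a)\partial_a]$. By Lagrange interpolation $H_{d-1}=\sum_aQ_x'(\lambda_a)^{-1}E_a$, which is $G$ by Lemma \ref{lemmacoord}. So (b) holds.

Assume (b). For $a\neq c$, the operator $E_a$ commutes with functions of $z_c$, so that $E_aE_c=\sum_{m,n}\psi_{am}\psi_{cn}H_mH_n$. Therefore
\[
\sum_{m,n}\psi_{am}\psi_{cn}[H_m,H_n]\,=\,[E_a,E_c]\,=\,0\;.
\]
For $a=c$ the sum vanishes by antisymmetry. As $\psi$ is invertible, the $H_n$ commute. Their second order parts are linearly independent and $d-1\geq2$, so one of the operators $\Psi H_n\Psi^{-1}$ is a nontrivial symmetry.

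The implication from (c) to (a) is proved in Appendix \ref{appproofs}. There we show that the second order part of a symmetry is given by an array of constants $b_{ij}$. A nonconstant array forces the pay-offs to derive from a potential. It must also consist of divided differences with respect to some labels $s_i$, and these turn out to be the labels of the game.
$\blacksquare$

\section{Conclusions and outlook}\label{secconc}

Among games with no neutral pair, we have found all those whose weak-selection limit can be solved by separation of variables, and we have computed their fixation probabilities. A strategy fixates as if it had to win $d-1$ independent contests, one against each opponent, and so the two-strategy theory can be applied factor by factor.

The family is thin. Up to the constants $c_j$, the matrices (\ref{hotelling}) depend on $d$ parameters, against $d(d-1)$ for a general matrix. Theorem \ref{theoclass} says that no better choice of coordinates can enlarge it. The theorem does not exclude closed formulae obtained in other ways. For instance, if $A_{ij}=\mathrm{sign}(i-j)$, then each sum $x_k+\dots+x_d$ is by itself a two-strategy diffusion. It would be interesting to know whether there are solvable games which neither separate nor reduce in this manner.

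We have not treated a fixed intensity of selection, which is the regime of \cite{SFN}, nor the classification in the presence of neutral pairs. Fixation times are another natural continuation, since (\ref{stackel}) reduces the eigenvalue equation for $G$ to ordinary differential equations.

\appendix
\section{Proofs}\label{appproofs}

We prove that (c) implies (a) in Theorem \ref{theoclass}. Absorbing $\sigma$ in the pay-offs, we take $\sigma=1$.

\subsection{Notation}

A game is encoded by the polynomial 1-form $\theta=\sum_ip_i\,\dd x_i$ on $\Sigma$, which depends only on the differences $p_i-p_j$. An \textit{array} is a family of real numbers $b_{ij}=b_{ji}$, $i\neq j$, and $1$ denotes the array of ones. For an array $b$ and a 1-form $\omega=\sum_i\omega_i\,\dd x_i$, put $\Omega_{ij}=x_ix_jD_{ij}^2$ and
\[
K^b=\sum_{i<j}b_{ij}\Omega_{ij}\;,\qquad X^b(\omega)=\sum_{i<j}b_{ij}x_ix_j(\omega_i-\omega_j)D_{ij}\;,
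\]
\[
T^b\omega\,=\,\sum_i\Big(\sum_{j\neq i}b_{ij}x_j(\omega_i-\omega_j)\Big)\dd x_i\;.
\]
Then $G=K^1+X^1(\theta)$. The map $X^1$ is injective at each point of $\Sigma^\circ$, and for any function $f$,
\begin{equation}\label{basic}
X^b(\omega)=X^1(T^b\omega)\;,\qquad [K^b,f]=2X^b(\dd f)+K^bf\;,\qquad [K^1,K^b]=0\;.
\end{equation}
The first two identities are immediate. For the third, let $\mathcal E=\sum_lx_l\,\partial/\partial x_l$ and $\mathcal A=\sum_lx_l\,\partial^2/\partial x_l^2$ on $\mathbb{R}^d$. Then $K^1=(\sum_lx_l)\mathcal A-\mathcal E^2+\mathcal E$, and a direct computation shows that $\Omega_{ij}$ commutes with $\sum_lx_l$, with $\mathcal A$ and with $\mathcal E$. Note also that each $K^b$ is formally self-adjoint for the measure $\dd x/(x_1\cdots x_d)$ on $\Sigma^\circ$.

If $\theta=\dd W$, define the polynomials
\[
V^b\,=\,e^{-W/2}K^b(e^{W/2})\,=\,\sum_{i<j}b_{ij}x_ix_j\left[\tfrac14(D_{ij}W)^2+\tfrac12D_{ij}^2W\right]\;,\qquad V=V^1\;.
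\]
As operators,
\begin{equation}\label{gauge}
e^{W/2}\left(K^b+X^b(\dd W)\right)e^{-W/2}\,=\,K^b-V^b\;.
\end{equation}

A \textit{regular symmetry with array $b$} is an operator $K^b+\eta+\chi$ which commutes with $G$, where $\eta$ is a vector field, $\chi$ is a function, and $\chi$ and all $\eta(x_i)/x_i$ are analytic on the closed simplex. Such an operator is tangent to every face, as is $G$. So it restricts to a regular symmetry of the game on any face.

\subsection{From local to regular symmetries}

We use the following published result \cite{thompson}: on a connected open subset of a round sphere, every Killing tensor of rank two is a constant linear combination of symmetric products of infinitesimal rotations. Recall that a symmetric tensor $\kappa$ is Killing if $\kappa(\dot\gamma,\dot\gamma)$ is constant along every geodesic $\gamma$.

\begin{lemma}\label{lemmaregular}
If $d\geq3$ and $G$ has a nontrivial symmetry, then it has a regular symmetry with nonconstant array.
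\end{lemma}

\textbf{Proof}
Put $x_i=y_i^2$, with $y$ on the unit sphere of $\mathbb{R}^d$, and denote the round metric by $\mathbf g$. Let $M_{ij}=y_i\,\partial/\partial y_j-y_j\,\partial/\partial y_i$ and $R=(y_1\cdots y_d)^{1/2}$. Using polar coordinates in the plane of $y_i$ and $y_j$ we find
\begin{equation}\label{sphere}
4R^{-1}\Omega_{ij}R\,=\,M_{ij}^2-\frac34\left(\frac{y_i^2}{y_j^2}+\frac{y_j^2}{y_i^2}\right)-\frac12\;.
\end{equation}
For a vector field $\zeta$, let $\widehat\zeta=\zeta+\frac12\mathrm{div}\,\zeta$, a formally skew-adjoint operator. The replicator field is polynomial in $y$, and so is the derivative of $\log R$ along it. Hence
\[
H\,\equiv\,4R^{-1}GR\,=\,\Delta+\widehat\zeta+Y_0+Y_1\;,\qquad Y_0=-\frac34\sum_iy_i^{-2}\;,
\]
where $\Delta=\sum_{i<j}M_{ij}^2$ is the Laplacian. The field $\zeta$ and the function $Y_1$ are analytic on the whole sphere and invariant under the reflections $y_i\mapsto-y_i$. Write $Y=Y_0+Y_1$.

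Let $S$ be the given symmetry and $\widetilde S=4R^{-1}SR$. The vanishing of the third order part of $[H,\widetilde S]$ says that the principal symbol $\kappa$ of $\widetilde S$ is a Killing tensor. By the result quoted above,
\[
\widetilde S\,=\,S_2+\widehat\eta+\chi\;,
\]
where $S_2$ is a constant combination of symmetrized products of the $M_{ij}$, $\eta$ is a vector field and $\chi$ is a function. The operator $S_2$ is defined on the whole sphere, is formally self-adjoint and commutes with $\Delta$. The self-adjoint and skew-adjoint parts of $[H,\widetilde S]$ vanish separately. The former gives
\begin{equation}\label{even}
[\Delta,\widehat\eta]+[\widehat\zeta,S_2]+\zeta(\chi)-\eta(Y)\,=\,0\;,
\end{equation}
and the first order part of the latter gives
\begin{equation}\label{odd}
2\nabla\chi\,=\,2\kappa\nabla Y-[\zeta,\eta]\;.
\end{equation}

\textit{Step 1: $\eta$ extends analytically to the sphere.} We will use the following principle. Let a function be defined on a connected open subset of a simply connected analytic manifold. If its differential extends analytically to the manifold, then so does the function, because the extended form is still closed.

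The second order part of (\ref{even}) is the identity of Lie derivatives $\mathcal L_\eta\mathbf g^{-1}=\mathcal L_\zeta\kappa$. So $\mathcal L_\eta\mathbf g$ extends analytically to the sphere. Extend $\eta$ to the cone over its domain, homogeneously of degree one. In Cartesian coordinates, with $\partial_i=\partial/\partial y_i$, the functions $h_{ij}=\partial_i\eta_j+\partial_j\eta_i$ then extend analytically to $\mathbb{R}^d\setminus\{0\}$. This space is simply connected, and
\[
2\,\partial_i\partial_j\eta_l\,=\,\partial_ih_{jl}+\partial_jh_{il}-\partial_lh_{ij}\;.
\]
Applying the principle twice extends $\eta$. The extension is tangent to the sphere by analyticity.

\textit{Step 2: $\kappa$ is the symbol of $\sum_{i<j}b_{ij}M_{ij}^2$ for some array $b$.} By (\ref{odd}) and Step 1, the 2-form $\dd(\kappa\,\dd Y_0)$ agrees on an open set with a form analytic on the sphere. After multiplication by $(y_1\cdots y_d)^4$ both are analytic, so they agree wherever no $y_i$ vanishes. The leading pole of $\dd(\kappa\,\dd Y_0)$ at $y_i=0$ is a nonzero multiple of $y_i^{-4}\,\dd y_i\wedge\kappa\,\dd y_i$. Thus the normal to the equator $y_i=0$ is an eigenvector of $\kappa$ at each point of that equator.

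Every great circle meets the equator. At a meeting point, its mirror image has the reflected velocity, on which $\kappa$ takes the same value. As $\kappa$ is Killing, it follows that it is invariant under the reflection. Averaging its expression in products $M_{ij}M_{lm}$ over the group of reflections leaves only the squares.

\textit{Step 3: $b$ is not constant.} Otherwise, subtracting a multiple of $G$ from $S$, we may take $S_2=0$. Then $\mathcal L_\eta\mathbf g=0$, so $\eta$ is an infinitesimal rotation, and $\chi$ extends analytically by (\ref{odd}). Equation (\ref{even}) becomes $\eta(Y)=\zeta(\chi)$, so $\sum_i\eta(y_i)y_i^{-3}$ is bounded. But $\eta(y_i)$ is a linear form in the variables other than $y_i$, so it must vanish. Hence $\eta=0$, $\chi$ is constant and $S$ is trivial, a contradiction.

\textit{Step 4.} By (\ref{sphere}), $4R^{-1}K^bR=S_2+\chi_0$ for a rational function $\chi_0$ invariant under the reflections. Since $[K^1,K^b]=0$, we have $\nabla\chi_0=\kappa\nabla Y_0$. By (\ref{odd}), $\chi-\chi_0$ then extends analytically to the sphere. So $\widetilde S$ is defined, and commutes with $H$, wherever no $y_i$ vanishes.

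As $H$ is invariant under the reflections, we may average $\widetilde S$ over them. This preserves $b$ and makes $\eta$ and $\chi-\chi_0$ invariant. The functions $\eta(y_i)/y_i$ are then analytic and invariant, and so is $\eta(R)/R$. An invariant analytic function on the sphere is an analytic function of $x$ on $\Sigma$. Therefore $\frac14R\widetilde SR^{-1}$ is a regular symmetry with array $b$.
$\blacksquare$

\subsection{The game has a potential}

\begin{lemma}\label{lemmataylor}
Let $K^b+\eta+\chi$ be a regular symmetry of any game.
\begin{itemize}
\item[(i)] Fix a strategy $l$ and split the others into classes according to the value of $b_{lj}$. If $\theta$ is closed on each face spanned by $l$ and one class, then it is closed on $\Sigma$. In particular, $\theta$ is closed if the $b_{lj}$, $j\neq l$, are distinct.
\item[(ii)] If $\theta=\dd W$, then $T^b\dd V$ is closed.
\end{itemize}
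\end{lemma}

\textbf{Proof}
Put $\xi=X^1(\theta)$. Commutation with $G$ and (\ref{basic}) imply that
\begin{equation}\label{order2}
[K^1,\eta]-[K^b,\xi]\quad\mbox{has order at most one.}
\end{equation}
This condition is linear in $(\xi,\eta)$. By (\ref{basic}) and the Jacobi identity, it holds for the pair $(X^1(\dd f),X^b(\dd f))$, whatever the function $f$.

Use the $x_j$, $j\neq l$, as coordinates, with origin at $e_l$, and in this proof write $\partial_j=\partial/\partial x_j$. The terms of lowest degree in $K^b$ are $\sum_jb_{lj}x_j\partial_j^2$. Consider any nonzero analytic pair satisfying (\ref{order2}), and let $(\xi^\circ,\eta^\circ)$ be the lowest nonzero homogeneous part of its Taylor series. The coefficients of $\partial_j^2$ and of $\partial_j\partial_m$, $j\neq m$, in (\ref{order2}) give
\begin{align*}
(2x_j\partial_j-1)(\eta_j^\circ-b_{lj}\xi_j^\circ)&=0\;,\\
x_j\partial_j\eta_m^\circ+x_m\partial_m\eta_j^\circ&=b_{lj}x_j\partial_j\xi_m^\circ+b_{lm}x_m\partial_m\xi_j^\circ\;.
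\end{align*}
The operator $2x_j\partial_j-1$ is injective on polynomials. Hence
\begin{equation}\label{lowest}
\eta_j^\circ=b_{lj}\xi_j^\circ\;,\qquad (b_{lm}-b_{lj})\left(x_j\partial_j\xi_m^\circ-x_m\partial_m\xi_j^\circ\right)=0\;.
\end{equation}
In particular $\xi^\circ\neq0$.

For (i), suppose that $\theta$ is not closed. Let $\theta^\circ=\sum_j\theta_j^\circ\,\dd x_j$ be its lowest homogeneous part which is not closed, and let $f$ be a primitive of the sum of the lower parts. Apply (\ref{lowest}) to the pair $(X^1(\theta-\dd f),\eta-X^b(\dd f))$. Since $\xi^\circ\neq0$, we have $\xi_j^\circ=x_j\theta_j^\circ$. So the coefficient $\omega_{jm}$ of $\omega=\dd\theta^\circ$ vanishes when $j$ and $m$ are in different classes. Because $\dd\omega=0$, each remaining coefficient depends only on the variables of its own class. It is then zero, by the hypothesis on the corresponding face. Thus $\theta^\circ$ is closed, a contradiction.

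For (ii), the pair $(0,\eta-X^b(\dd W))$ satisfies (\ref{order2}). As a nonzero pair has $\xi^\circ\neq0$, we get $\eta=X^b(\dd W)$. By (\ref{gauge}), $K^1-V$ commutes with $K^b-V^b+\chi$. By (\ref{basic}), the first order part of this commutator gives $\dd(V^b-\chi)=T^b\dd V$.
$\blacksquare$

From now on the game has no neutral pair, and $b$ is the nonconstant array of a regular symmetry.

\begin{lemma}\label{lemmatriple}
For distinct $i$, $j$ and $l$, if $b_{il}=b_{jl}$, then $b_{ij}=b_{il}$.
\end{lemma}

\textbf{Proof}
Suppose that $b_{13}=b_{23}\neq b_{12}$, and restrict to the face $\{1,2,3\}$. After subtracting a multiple of $G$ and rescaling, $b_{12}=1$ and $b_{13}=b_{23}=0$. Lemma \ref{lemmataylor} with $l=1$ shows that $\theta=\dd W$ on this face, and that
\[
T^b\dd V\,=\,(D_{12}V)\,(x_2\,\dd x_1-x_1\,\dd x_2)
\]
is closed. In the coordinates $x_1,x_2$ this means that $x_1\,\partial/\partial x_1+x_2\,\partial/\partial x_2+2$ annihilates the polynomial $D_{12}V$, which must then vanish. So $V$ is constant along the edge $\{1,2\}$, and it is zero at its endpoints. Thus $(D_{12}W)^2+2D_{12}^2W=0$ on that edge. Comparing degrees gives $D_{12}W=0$ there, and the pair $\{1,2\}$ is neutral, a contradiction.
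$\blacksquare$

On each triple of strategies, the three values of $b$ are therefore either all equal or all distinct. We call the triple \textit{uniform} or \textit{rainbow}, respectively. A \textit{block} is a maximal set of at least two strategies on whose pairs $b$ is constant. Lemma \ref{lemmatriple} and the fact that $b$ is not constant have three immediate consequences.
\begin{itemize}
\item[(B1)] A strategy $l$ together with one of its classes in Lemma \ref{lemmataylor} is a block.
\item[(B2)] No block contains all strategies. So the $b_{lj}$, $j\neq l$, are not all equal.
\item[(B3)] If $m$ is outside a block $B$, then the $b_{mj}$, $j\in B$, differ from each other and from the value of $b$ on $B$.
\end{itemize}

Given a block $B$, choose $m\notin B$. By (B3) and Lemma \ref{lemmataylor}(i), applied at $m$ on the face $B\cup\{m\}$, the form $\theta$ is closed on that face, and so on the face $B$. By (B1), a second application of Lemma \ref{lemmataylor}(i) shows that it is closed on $\Sigma$. We conclude that
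\begin{equation}\label{potential}
\theta=\dd W\ \mbox{ for a polynomial } W,\ \mbox{ and }\ T^b\dd V\ \mbox{ is closed.}
\end{equation}
The same holds for the game on each face.

\subsection{Arrays of divided differences}

\begin{lemma}\label{lemmadivided}
Consider a game with $d\geq3$ and no neutral pair. Suppose that (\ref{potential}) holds for a nonconstant array of the form
\begin{equation}\label{divided}
b_{ij}\,=\,\frac{\varepsilon_i-\varepsilon_j}{s_i-s_j}\;,
\end{equation}
with distinct $s_i$. Then the game is of Hotelling type with labels $s_i$, and $W+\sum_aU(\lambda_a)$ is constant.
\end{lemma}

\textbf{Proof}
Use the coordinates $\lambda_a$ of these labels. We have $r_a(i)-r_a(j)=(s_i-s_j)r_a(i)r_a(j)$. So, for any array of the form (\ref{divided}), formulae (\ref{orth}) and (\ref{xlambda}) give
\begin{equation}\label{mu}
T^b\dd\lambda_a=\mu_a\,\dd\lambda_a\;,\qquad
\mu_a\,=\,-\sum_i\varepsilon_ix_ir_a(i)\,=\,\sum_i\frac{\varepsilon_i}{P'(s_i)}\prod_{n\neq a}(s_i-\lambda_n)\;.
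\end{equation}
As in Lemma \ref{lemmacoord}, it follows that $K^b=\sum_a\mu_ag_a\partial_a^2$, since both sides have the same second order part and annihilate the constants and the $x_k$.

For $a\neq c$, let
\[
\nu_{ac}\,=\,\sum_i\frac{\varepsilon_i}{P'(s_i)}\prod_{n\neq a,c}(s_i-\lambda_n)\;.
\]
Then $\partial_c\mu_a=-\nu_{ac}$ and $\mu_a-\mu_c=(\lambda_a-\lambda_c)\nu_{ac}$. So $T^b\dd V$ is closed if and only if
\begin{equation}\label{epd}
\nu_{ac}\left[(\lambda_a-\lambda_c)\,\partial_a\partial_cV-\partial_aV+\partial_cV\right]\,=\,0\qquad\mbox{for all } a\neq c\;.
\end{equation}
The polynomial $\nu_{ac}$ vanishes identically only if $\sum_i\varepsilon_ih(s_i)/P'(s_i)=0$ for all polynomials $h$ of degree at most $d-3$. These are $d-2$ independent conditions on $\varepsilon$. Their solutions are the affine functions of the labels, for which $b$ is constant. Our hypothesis therefore makes the bracket in (\ref{epd}) vanish. The bracket does not involve $\varepsilon$, so $T^b\dd V$ is closed for \textit{every} array of the form (\ref{divided}).

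For any such array, let $\Phi$ be a polynomial with $\dd\Phi=T^b\dd V$. By (\ref{basic}), $[K^1-V,K^b-\Phi]$ is multiplication by a real function. It is also formally skew-adjoint, so it is zero. By (\ref{gauge}), $G$ commutes with $K^b+X^b(\dd W)+\chi$, where $\chi=V^b-\Phi$. Applying the commutator to the constant function 1 gives $G\chi=0$.

On the edge $\{i,j\}$ this reads $D_{ij}^2\chi+(p_i-p_j)D_{ij}\chi=0$. Here $\chi$ is a polynomial and $p_i-p_j$ is a nonzero polynomial, so comparing degrees gives $D_{ij}\chi=0$. Thus $\chi$ has the same value at all vertices, and it is constant by Proposition \ref{propapprox}. We have proved that
\begin{equation}\label{dVb}
\partial_aV^b\,=\,\mu_a\,\partial_aV
\end{equation}
for every array of the form (\ref{divided}).

Let $b^i$ be the array with $\varepsilon_j=\delta_{ij}$, for which $\mu_a=-x_ir_a(i)$. Put $v_a=\frac14(\partial_aW)^2+\frac12\partial_a^2W$. Then $V^{b^i}=-\sum_ax_ir_a(i)g_av_a$, and (\ref{orth}) inverts this relation:
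\[
v_c\,=\,-\sum_ir_c(i)\,V^{b^i}\;.
\]
For $a\neq c$, equations (\ref{dVb}) and (\ref{orth}) now give
\[
\partial_av_c\,=\,\partial_aV\,\sum_ix_ir_a(i)r_c(i)\,=\,0\;.
\]
By (\ref{xlambda}), $W$ is a symmetric polynomial in the roots. If $\partial_cW$ had degree $n\geq1$ in $\lambda_a$, then $v_c$ would have degree $2n$ in $\lambda_a$. So all mixed derivatives of $W$ vanish, and $W+\sum_aU(\lambda_a)$ is constant for some polynomial $U$.

With $u=U'$, we get $X^1(\theta)=-\sum_ag_au(\lambda_a)\partial_a$. By Lemma \ref{lemmacoord}, this is the first order part of the generator of the game defined by (\ref{deftype}). Since $X^1$ is injective, the two games have the same pay-off differences.
$\blacksquare$

\subsection{End of the proof of Theorem \ref{theoclass}}

By (\ref{potential}) and Lemma \ref{lemmadivided}, it remains to show that $b$ has the form (\ref{divided}). Equivalently, we must find distinct labels such that
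\begin{equation}\label{cyclic}
(s_i-s_j)b_{ij}+(s_j-s_l)b_{jl}+(s_l-s_i)b_{li}\,=\,0
\end{equation}
on every triple. This identity is automatic on uniform triples, and it is preserved by affine changes of the labels.

Suppose first that some block, on which $b$ has the value $b_0$, misses only one strategy $m$. By (B3) we may put
\[
s_m=\varepsilon_m=0\;,\qquad s_j=\frac{1}{b_{mj}-b_0}\;,\qquad \varepsilon_j=b_0s_j+1\quad(j\neq m)\;.
\]
These labels are distinct and (\ref{divided}) holds. This settles, in particular, the case $d=3$. From now on, every block misses at least two strategies.

The case just treated applies to the face of each rainbow triple. It provides labels for that triple, which satisfy (\ref{cyclic}), and a polynomial $U$. This polynomial is not constant, because no pair is neutral. Choose its additive constant so that $W=\sum_iU(s_i)-\sum_aU(\lambda_a)$ on the face, where the first sum has three terms and the second has two. On an edge $\{i,j\}$ of the triple, one root is the absent label and the other is $x_js_i+x_is_j$. Therefore, on that edge,
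\[
U(x_js_i+x_is_j)\,=\,W(e_i)+W(e_j)-W(x)\;.
\]
So the edge alone determines $(U,s_i,s_j)$, up to an affine change of the variable.

Take two edges with a common vertex. If their values of $b$ differ, they span a rainbow triple. If not, (B2) gives a third edge at that vertex which spans a rainbow triple with each of them. Thus every edge lies in a rainbow triple, and any two edges are linked by a chain of such triples. After affine changes of variable, we may assume that all rainbow triples have the same polynomial $U$. Two of them which share an edge then assign to it labels that differ by an affine map preserving $U$. A nonconstant polynomial is preserved by at most one real affine map besides the identity, and that map is a reflection.

If only the identity preserves $U$, then each strategy receives the same label from all edges which contain it. These labels are distinct and satisfy (\ref{cyclic}).

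Otherwise we may assume that $U$ is even. The same reasoning shows that the square $s_i^2$ is well defined for each strategy, and that the product $\gamma_{ij}=s_is_j$ is well defined for each edge. The two labels of an edge are distinct, so at most one strategy has $s_i^2=0$. Let $J$ be the set of the other strategies.

On rainbow triples in $J$ we have $\gamma_{ij}\gamma_{jl}\gamma_{li}>0$. A uniform triple in $J$ lies in a block, and this block misses some $m\in J$, since it misses at least two strategies. By (B3), $m$ forms a rainbow triple with each of the three edges. Multiplying the three inequalities shows that $\gamma_{ij}\gamma_{jl}\gamma_{li}>0$ on the uniform triple too.

We can therefore choose the signs of the $s_i$ so that $s_is_j=\gamma_{ij}$ on every edge. On each rainbow triple these labels agree with the labels of that triple, up to a common sign. So they are distinct and satisfy (\ref{cyclic}).
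$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AntalScheuring} T. Antal and I. Scheuring. Fixation of strategies for an evolutionary game in finite populations. \textit{Bull. Math. Biol.} 68:1923--1944, 2006.

\bibitem{AS} P. L. Antonelli and C. Strobeck. The geometry of random drift I. Stochastic distance and diffusion. \textit{Adv. Appl. Probab.} 9:238--249, 1977.

\bibitem{BWM} I. Braga, L. Wardil and R. Martinez-Garcia. Fixation probabilities for multi-allele Moran dynamics with weak selection. arXiv:2604.12004, 2026.

\bibitem{ChalubSouza} F. A. C. C. Chalub and M. O. Souza. Fixation in large populations: a continuous view of a discrete problem. \textit{J. Math. Biol.} 72:283--330, 2016.

\bibitem{FN} E. M. Ferreira and A. G. M. Neves. Fixation probabilities for the Moran process with three or more strategies: general and coupling results. arXiv:1811.09552, 2018.

\bibitem{GT} C. S. Gokhale and A. Traulsen. Evolutionary games in the multiverse. \textit{Proc. Natl. Acad. Sci. USA} 107:5500--5504, 2010.

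\bibitem{hotelling} H. Hotelling. Stability in competition. \textit{Economic Journal} 39:41--57, 1929.

\bibitem{KM} E. G. Kalnins and W. Miller, Jr. Separation of variables on $n$-dimensional Riemannian manifolds. I. The $n$-sphere $S_n$ and Euclidean $n$-space $R_n$. \textit{J. Math. Phys.} 27:1721--1736, 1986.

\bibitem{kerov} S. Kerov. Interlacing measures. In \textit{Kirillov's Seminar on Representation Theory}, Amer. Math. Soc. Transl. Ser. 2, vol. 181, 35--83, 1998.

\bibitem{kimura} M. Kimura. On the probability of fixation of mutant genes in a population. \textit{Genetics} 47:713--719, 1962.

\bibitem{moran} P. A. P. Moran. Random processes in genetics. \textit{Proc. Cambridge Philos. Soc.} 54:60--71, 1958.

\bibitem{moser} J. Moser. Various aspects of integrable Hamiltonian systems. In \textit{Dynamical Systems}, Progr. Math., vol. 8, 233--289. Birkh\"auser, 1980.

\bibitem{nowaknature} M. A. Nowak, A. Sasaki, C. Taylor and D. Fudenberg. Emergence of cooperation and evolutionary stability in finite populations. \textit{Nature} 428:646--650, 2004.

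\bibitem{OW} A. D. J. Overall and D. Waxman. Influence of selection on the probability of fixation at a locus with multiple alleles. \textit{BMC Genomics} 25, 2024. doi:10.1186/s12864-024-10733-0.

\bibitem{SV} K. Sch\"obel and A. P. Veselov. Separation coordinates, moduli spaces and Stasheff polytopes. \textit{Commun. Math. Phys.} 337:1255--1274, 2015.

\bibitem{SFN} E. P. Souza, E. M. Ferreira and A. G. M. Neves. Fixation probabilities for the Moran process in evolutionary games with two strategies: graph shapes and large population asymptotics. arXiv:1805.00117, 2018.

\bibitem{taylor} C. Taylor, D. Fudenberg, A. Sasaki and M. A. Nowak. Evolutionary game dynamics in finite populations. \textit{Bull. Math. Biol.} 66:1621--1644, 2004.

\bibitem{thompson} G. Thompson. Killing tensors in spaces of constant curvature. \textit{J. Math. Phys.} 27:2693--2699, 1986.

\bibitem{woj} S. Wojciechowski. Integrable one-particle potentials related to the Neumann system and the Jacobi problem of geodesic motion on an ellipsoid. \textit{Phys. Lett. A} 107:106--111, 1985.

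\bibitem{YFM} E. A. Yuzbashyan, A. Feigel and A. V. Morozov. Fluctuation theorems and exact multi-allele fixation probabilities. arXiv:2610.04090, 2026.

\end{thebibliography}

\end{document}
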